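# Entropy and shattering on a random sample: an asymptotically sharp Sauer lemma and the case of zero entropy per element

Claude

*Autonomous unpublished manuscript*

## Preliminary

Let $P$ be a probability distribution on a standard Borel space $X$, and let $S$ be a nonempty system of measurable subsets of $X$. A set $A\in S$ leaves the *trace* $(1_A(x_1),\dots,1_A(x_l))$ on a sequence $X_l=(x_1,\dots,x_l)$. We write $\Delta(X_l)$ for the number of different traces and call $X_l$ *shattered* if $\Delta(X_l)=2^l$. The greatest length of a shattered subsequence is $D(X_l)$.

We assume throughout that, for each binary word, the sequences on which it occurs as a trace form a measurable set. This holds for every countable $S$. The symbol $\log$ means base 2, and $h$ is the binary entropy function.

For independent $x_i$ with distribution $P$ and independent uniform signs $\varepsilon_i$, the entropy, the mean dimension and the Rademacher average are

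$$H(S,l)=E\log\Delta(X_l),\qquad d(S,l)=E\,D(X_l),\qquad R(S,l)=E\max_{A\in S}\sum_{i\le l}\varepsilon_i1_A(x_i).$$

Vapnik and Chervonenkis (1971) proved that $H(S,l)/l$ has a limit $c$, and that frequencies converge uniformly exactly when $c=0$. Chervonenkis (1999) showed that for $c>0$ there is a set $T$ of probability $c$, almost all samples from which are shattered. In that case shattering accounts for all of the entropy.

For $c=0$, the case in which learning takes place, his theorem says nothing. The usual link between $H$ and $d$ is then the lemma of Sauer (1972) and Shelah (1972). It gives $d\le H\le d\log(el/d)$, and the ratio of the two sides is unbounded. Talagrand (1987, 1988) related shattering to the law of large numbers, its rate and the central limit theorem. Boucheron, Lugosi and Massart (2000) proved concentration of $D$ and $\log\Delta$, and compared $H$ with $\log E\Delta$ up to a constant factor.

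Below we find how much entropy a given amount of shattering permits. The answer is an integral of the mean dimension over smaller sample sizes, and it is asymptotically attained for every unbounded concave sublinear rate of growth. We then extend Chervonenkis's theorem, in asymptotic form, to all systems whose entropy per element varies slowly, including those with $c=0$. In terms of the growth of the mean dimension, this condition cannot be weakened.

## Main Assertions

We begin with a finite set of $n$ points and a nonempty family $F$ of its subsets. Keep each point independently with probability $p$. Let $v_F(p)$ be the expected size of the largest shattered set of kept points.

**Assertion 1.**

*(a) For every $F$ there is a random variable $Q$ with values in $[0,1/2]$ such that*

$$\log|F|\le n\,Eh(Q),\qquad v_F(p)\ge n\,E\min(Q,p)\quad\text{for all }p\in[0,1].$$

*In particular,*

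$$\ln|F|\le\int_0^{1/2}\frac{v_F(p)}{p(1-p)}\,dp.\tag{1}$$

*(b) For every such $Q$ there are families $F_n$ on $n$ points with $v_{F_n}(p)\le nE\min(Q,p)$ for all $p$ and $\log|F_n|\ge nEh(Q)-o(n)$.*

So for any function $u\ge0$, the largest value of $n^{-1}\log|F|$ under the constraint $v_F\le nu$ tends to

$$\sup\{Eh(Q):\ E\min(Q,p)\le u(p)\text{ for all }p\}.$$

For a constant $u\le1/2$ this is the entropy form of the Sauer–Shelah lemma.

For systems on $X$ the formulas are simplest when the sample size is random. Let $\Pi_t$ be an independent sample whose length is Poisson with mean $t$, and put

$$\bar H(t)=E\log\Delta(\Pi_t),\qquad \bar d(t)=E\,D(\Pi_t).$$

By Lemma 1, these differ from $H(S,l)$ and $d(S,l)$ at $t=l$ by a relative error of at most $l^{-1/2}$. Define

$$Ju(t)=\frac1{\ln2}\int_0^{1/2}\frac{u(pt)}{p(1-p)}\,dp,\qquad Iu(t)=\int_0^t\frac{u(s)}s\,ds.$$

**Assertion 2.** *For all $S$, $P$ and $t>0$,*

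$$\bar d(t)\le\bar H(t)\le J\bar d(t),\qquad \ln E\Delta(\Pi_t)\le I\bar d(t).\tag{2}$$

*Let $f$ be concave on $[0,\infty)$, with $0\le f(t)\le t$, $f(t)\to\infty$ and $f(t)=o(t)$. Then there are systems $S'$ and $S''$ on $[0,1]$ with Lebesgue measure, both with $\bar d\sim f$, such that*

- *for $S'$, $\ \bar H\sim J\bar d$ and $\ln E\Delta(\Pi_t)\sim I\bar d(t)$;*
- *for $S''$, $\ \bar H=\bar d$.*

For a system of VC dimension $k$ we have $\bar d(s)\le\min(s,k)$. The last bound in (2) is then at most $k\ln(et/k)$ for $t\ge k$, which is the familiar expression. If instead $\bar d(t)\sim t^\alpha$ with $0<\alpha<1$, the logarithm disappears:

$$\limsup_{t\to\infty}\frac{\bar H(t)}{\bar d(t)}\le\frac1{\ln2}\int_0^{1/2}\frac{p^{\alpha-1}}{1-p}\,dp,$$

and equality is attained. At $\alpha=1/2$ the constant is $2\log(1+\sqrt2)$.

For measurable $T$, let $D(X_l,T)$ be the value of $D$ on the subsequence of terms lying in $T$.

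**Assertion 3.** *Suppose that $H(S,2l)/H(S,l)\to2$ or that $d(S,2l)/d(S,l)\to2$. Then*

$$H(S,l)\sim d(S,l)\sim 2R(S,l),\tag{3}$$

*and there are measurable sets $T_l$ such that*

$$P(T_l)\sim H(S,l)/l,\qquad E\,D(X_l,T_l)\sim lP(T_l).\tag{4}$$

*Conversely, let $f$ be as in Assertion 2, and suppose that $f(2t)/f(t)$ does not tend to 2. Then $\limsup H(S',l)/d(S',l)>1$, and no sets $T_l$ satisfy (4) for $S'$.*

The expected number of sample points in $T_l$ is $lP(T_l)$. Thus (4) says that these points become shattered after a vanishing fraction of them is deleted, and that they carry asymptotically all of the entropy.

The hypothesis holds whenever $c>0$, and we recover the single set $T$ of Chervonenkis at the end of the proof. It also holds for entropies such as $l/\log l$ and $l\exp(-\sqrt{\log l})$, which occur by Assertion 2. For a countable system satisfying the hypothesis, (3) and the standard symmetrization inequalities show that the expected uniform deviation of frequencies has order $H(S,l)/l$. The classical entropy bound gives only the square root of this quantity.

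For the special family of progression-free sets, asymptotic equality of log-cardinality and largest size has recently been obtained along subsequences by container methods (Morris, Ortega and Rué 2026; Yang 2026).

## Additional definitions

Let $\pi_k$ be the probability that $X_k$ is shattered, with $\pi_0=1$. For a finite sequence $a$, put

$$Z_t(a)=\sum_{k\ge0}\frac{t^k}{k!}\,\Pr\{aX_k\text{ is shattered}\}=e^t\Pr\{a\Pi_t\text{ is shattered}\},$$

where juxtaposition means concatenation. For the empty sequence we write

$$Z(t)=\sum_{k\ge0}\frac{t^k\pi_k}{k!}.$$

This is the expected number of shattered subsequences of $\Pi_t$. If $a$ is shattered, then $1\le Z_t(a)\le Z(t)$.

Put $\bar d(t,T)=E\,D(\Pi_t,T)$. For $0<\delta<1$ let

$$\tau(t,\delta)=\sup\{tP(T):\ \bar d(t,T)\ge(1-\delta)\,tP(T)\}.$$

We use two published facts.

- *Pajor's lemma* (Pajor 1985). A finite family $F$ shatters at least $|F|$ sets.
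- *The Harris inequality for Poisson processes* (Last and Penrose 2017, Chapter 20). If $g$ is a square integrable increasing function of the process and $G$ is a decreasing event, then $E[g1_G]\le Eg\cdot\Pr(G)$.

## Restriction process

Fix $t$ and $\delta$. For a shattered sequence $a$, define

$$B(a)=\{x:\ Z_t(ax)\ge(1-\delta)Z_t(a)\}.$$

This set plays the part of the equal branching set of Chervonenkis. Lemma 3 will show that $\bar d(t,B(a))\ge(1-\delta)tP(B(a))$, and hence

$$P(B(a))\le\tau(t,\delta)/t.\tag{5}$$

Given a shattered sequence $x_1,\dots,x_k$, start with $a$ empty and read the terms in order.

- If $x_i\in B(a)$, leave $a$ unchanged.
- If $x_i\notin B(a)$, replace $a$ by $ax_i$.

The sequence $a$ stays shattered, so $Z_t(a)\ge1$ throughout. Each replacement multiplies $Z_t(a)$ by less than $1-\delta$. The number of replacements is therefore at most

$$m_0=\delta^{-1}\ln Z(t).\tag{6}$$

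This bound does not depend on $k$. So if long shattered sequences are not too rare, some $B(a)$ must have large probability, and the sets $T_l$ can be chosen among sets of this kind.

The rule is close to the container algorithm in Theorem B of Campos and Samotij (2024). Shattering probabilities also serve as potentials in Goel et al. (2023) and Blanchard et al. (2026).

## The proof

**Lemma 1.** *Let $u(l)$ be $H(S,l)$, $d(S,l)$ or $E\,D(X_l,T)$, and let $\bar u(t)$ be its Poisson version. Then $u$ and $\bar u$ are nondecreasing, $u(l)/l$ and $\bar u(t)/t$ are nonincreasing, and*

$$|\bar u(l)-u(l)|\le u(l)/\sqrt l.$$

That $u$ and $\bar u$ are nondecreasing is clear. Deleting a random term of $X_{l+1}$ keeps, on average, the fraction $l/(l+1)$ of a longest shattered subsequence. For the entropy, apply Han's inequality to the uniform distribution on the traces. It gives

$$l\log\Delta(X_{l+1})\le\sum_i\log\Delta(X_{l+1}\text{ without }x_i).$$

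In each case $u(l)/l$ is nonincreasing.

It follows that $|u(n)-u(l)|\le u(l)|n-l|/l$. Averaging over a Poisson $n$ of mean $l$ gives the error bound. Finally, $\Pi_{pt}$ is obtained from $\Pi_t$ by keeping each term with probability $p$, so $\bar u(pt)\ge p\bar u(t)$. ∎

**Lemma 2.** *Assertion 1 holds.*

(a) Number the points $1,\dots,n$. Let $\mathcal D$ be the family of shattered sets, and let $Y$ be uniformly distributed on $\mathcal D$. Put

$$q_i=\Pr\{i\in Y\mid Y\cap\{1,\dots,i-1\}\}.$$

Since $\mathcal D$ is closed under deleting $i$, we have $q_i\le1/2$. Pajor's lemma and the chain rule for entropy give

$$\log|F|\le\log|\mathcal D|=\sum_iEh(q_i).$$

Generate $Y$ from independent uniform variables $U_i$ on $[0,1]$, by putting $i$ in $Y$ when $U_i\le q_i$. Use the same variables to form the set of kept points $W=\{i:U_i\le p\}$. The set $Y\cap W$ is shattered, and $q_i$ is independent of $U_i$. Hence

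$$v_F(p)\ge E|Y\cap W|=\sum_iE\min(q_i,p).$$

Take $Q=q_i$ with a uniformly random index $i$. Inequality (1) follows from the identity

$$\int_0^{1/2}\frac{\min(q,p)}{p(1-p)}\,dp=-\ln(1-q)+q\ln\frac{1-q}q=h(q)\ln2,\qquad 0\le q\le\tfrac12.\tag{7}$$

(b) Round $Q$ down to a multiple $Q_r$ of $1/r$. Choose disjoint blocks of sizes $n_j=\lfloor n\Pr\{Q_r=j/r\}\rfloor$. Let $F_n$ consist of the subsets of their union that have at most $n_jj/r$ points in block $j$, for each $j$. Then

$$v_{F_n}(p)\le\sum_jn_j\min(j/r,p)\le nE\min(Q,p).$$

For fixed $r$, Stirling's formula gives $\log|F_n|=nEh(Q_r)-o(n)$. Let $r$ grow slowly with $n$. ∎

**Lemma 3.** *For every shattered $a$ and measurable $T$,*

$$\bar d(t,T)\ge t\int_T\frac{Z_t(ax)}{Z_t(a)}\,dP(x).$$

*Moreover, for all $t,\lambda>0$,*

$$\ln(1+\lambda)\,\bar d(t/\lambda)\le\ln Z(t)\le I\bar d(t).\tag{8}$$

Let $G$ be the event that $a\Pi_t$ is shattered. It is decreasing and has probability $e^{-t}Z_t(a)$. On $G$, the number $N_T$ of terms of $\Pi_t$ in $T$ equals $D(\Pi_t,T)$, and the latter is an increasing function of the sample. Summing over the length of $\Pi_t$ and then using the Harris inequality, we get

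$$te^{-t}\int_TZ_t(ax)\,dP(x)=E[N_T1_G]\le\bar d(t,T)\,e^{-t}Z_t(a).$$

This is the first claim. Taking $T=B(a)$ proves (5).

With $a$ empty and $T=X$, the first claim reads $tZ'(t)/Z(t)\le\bar d(t)$. Integration gives the upper bound in (8). Integrating a mean size in this way is the occupancy method, as in Davies et al. (2017).

For the lower bound, $Z(t)$ is the expectation of $\sum\lambda^{|b|}$, where $b$ runs over the shattered subsequences of $\Pi_{t/\lambda}$. This sum is at least $(1+\lambda)^{D(\Pi_{t/\lambda})}$. Apply Jensen's inequality. ∎

We can now prove (2). The bound $\bar d\le\bar H$ is immediate. Apply (1) to the traces on $\Pi_t$. The expectation of $v_F(p)$ is $\bar d(pt)$, so $\bar H\le J\bar d$. Finally, Pajor's lemma gives $E\Delta(\Pi_t)\le Z(t)$, and (8) gives the last bound.

**Lemma 4.** *The systems $S'$ and $S''$ of Assertion 2 exist.*

*Approximation of $f$.* For $a\ge0$ put

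$$s(a)=\sup_{t>0}\frac{f(t)-a}t.$$

This function is positive, convex and decreasing, with $s(0)\le1$ and $s(a)\to0$. Set

$$a_j=j(j+1)/2,\qquad w_j=s(a_{j-1})-s(a_j),\qquad g_j(t)=\min(j,tw_j).$$

Then $\sum_{j\ge1}w_j\le1$. By convexity, $w_j/j$ is nonincreasing, and therefore

$$g(t):=\sum_{j\ge1}g_j(t)=\min_{i\ge0}\,\bigl(a_i+ts(a_i)\bigr)\ge f(t).$$

A supporting line of $f$ at $t$ shows that $f(t)=a+ts(a)$ for some $a\in[0,f(t)]$. Take the least $i$ with $a_i\ge a$. Then

$$g(t)\le f(t)+i\le f(t)+\sqrt{2f(t)}+1.$$

Hence $g\sim f$.

Choose disjoint intervals $C_j\subset[0,1]$ of lengths $w_j$. The numbers $N_j$ of terms of $\Pi_t$ in these intervals are independent Poisson variables with means $tw_j$.

*The system $S'$.* It consists of the finite subsets of $\bigcup C_j$ having at most $j$ points in $C_j$, for each $j$. Our measurability assumption clearly holds. Almost surely,

$$D=\sum_j\min(N_j,j),\qquad \Delta=\prod_jb(N_j,j),\qquad\text{where }b(n,k)=\sum_{i\le k}\binom ni.$$

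We need three estimates for a Poisson variable $N$ of mean $\theta$ and an integer $k\ge1$. In each of them $\eta_k$ denotes a quantity that tends to zero as $k\to\infty$ and does not depend on $\theta$.

First, $E\min(N,k)$ is concave and increasing in $\theta$. It vanishes at $\theta=0$ and is at least $k-\sqrt k$ at $\theta=k$. Thus

$$(1-k^{-1/2})\min(\theta,k)\le E\min(N,k)\le\min(\theta,k).\tag{9}$$

Second, by (7),

$$G(n,k):=n\,h\bigl(\min(k/n,\tfrac12)\bigr)=\frac1{\ln2}\int_0^{1/2}\frac{\min(pn,k)}{p(1-p)}\,dp,$$

with $G(0,k)=0$. For $n\le k$ we have $\log b(n,k)=G(n,k)$. For $n>k$ we have $G(n,k)\ge k$ and

$$\log b(n,k)\ge G(n,k)-\tfrac12\log(8k).$$

Indeed, $b(n,k)\ge2^{n-1}$ when $n<2k$, and $\binom nk\ge2^{nh(k/n)}/\sqrt{8k}$ otherwise. By Jensen's inequality, $E\min(pN,k)\ge E\min(N',k)$, where $N'$ is Poisson with mean $p\theta$. Together with (9), this gives

$$E\log b(N,k)\ge\frac{1-\eta_k}{\ln2}\int_0^{1/2}\frac{\min(p\theta,k)}{p(1-p)}\,dp.\tag{10}$$

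Third, $z(\theta):=Eb(N,k)=\sum_{i\le k}\theta^i/i!$ satisfies

$$\frac{\theta z'(\theta)}{z(\theta)}=E[N\mid N\le k]=\theta\bigl(1-\Pr\{N=k\mid N\le k\}\bigr).$$

Both the conditional mean and the conditional probability increase with $\theta$. At $\theta=k$ the conditional probability is at most $2/\sqrt{2\pi k}$. Hence

$$\ln Eb(N,k)\ge(1-\eta_k)\int_0^\theta\frac{\min(y,k)}y\,dy.\tag{11}$$

By (9)–(11), the interval $C_j$ contributes at least

$$(1-\eta_j)g_j,\qquad(1-\eta_j)Jg_j,\qquad(1-\eta_j)Ig_j$$

to $\bar d$, $\bar H$ and $\ln E\Delta$ respectively.

For fixed $j$, the function $g_j$ is bounded, while $Jg_j$ and $Ig_j$ are $O(\ln t)$. Since $g\to\infty$, both $Jg/\ln t$ and $Ig/\ln t$ tend to infinity. So any finite number of intervals is negligible, and the three quantities are at least $(1-o(1))$ times $g$, $Jg$ and $Ig$. On the other hand, $\bar d\le g$ by (9). Together with (2), this proves all the claims about $S'$.

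*The system $S''$.* Cut $C_j$ into $2^j$ equal intervals and label them by the vectors of $\mathbb F_2^j$. This defines a map $\phi:[0,1]\to\bigoplus_j\mathbb F_2^j$, taken to be zero outside $\bigcup C_j$. Let $S''$ be the countable system of sets

$$\{x:\langle u,\phi(x)\rangle=1\},\qquad u\in\bigoplus_j\mathbb F_2^j.$$

On any sequence, both $\log\Delta$ and $D$ equal the rank of the vectors $\phi(x_i)$. So $\bar H=\bar d$.

Put $m=\min(n,k)$. The expected rank of $n$ independent uniform vectors of $\mathbb F_2^k$ is at most $m$, and it is at least

$$m-\sum_{i<m}2^{i-k}\ge m(1-1/k).$$

Now (9) gives $\bar d\sim g\sim f$, as before. ∎

This completes Assertion 2. The next two lemmas hold for every system, with no assumption on its growth.

**Lemma 5.** *For $t>0$, $K>1$ and $0<\delta<1$,*

$$K\,\tau(t,\delta)\ge\ln Z(Kt)-\bigl(1+\delta^{-1}\ln K\bigr)\ln Z(t).$$

Write $\tau=\tau(t,\delta)$. Run the restriction process on a shattered $X_k$, and let $M$ be the set of positions at which replacements occur. Three things hold:

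- $|M|\le m_0$, by (6);
- the subsequence $x_M$ is shattered;
- each $x_i$ with $i\notin M$ lies in $B(x_{M\cap[1,i)})$.

Fix a set $M$ of size $m$ and condition on $x_M$. By (5), the last two conditions together have probability at most $\pi_m(\tau/t)^{k-m}$. Hence

$$\pi_k\le\sum_{m\le m_0}\binom km\pi_m(\tau/t)^{k-m}.$$

Multiply by $(Kt)^k/k!$ and sum over $k$:

$$Z(Kt)\le e^{K\tau}\sum_{m\le m_0}\frac{(Kt)^m\pi_m}{m!}\le e^{K\tau}K^{m_0}Z(t).$$

Taking logarithms gives the lemma. ∎

**Lemma 6.** *If $m=2^r\le l$, then*

$$\tfrac12d(S,l)\le R(S,l)\le\frac l{2m}H(S,m)+\sqrt l\,\Bigl(1+\sum_{j<r}2^{-j/2}H(S,2^j)\Bigr).$$

Fix the sample. For the lower bound, take a longest shattered subsequence. Choose a trace that equals 1 at its positive signs and 0 at its negative signs, making the choice depend on those signs alone. The subsequence contributes $D/2$ on average, and the other terms contribute zero.

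The upper bound combines two known ideas. One is to reveal coordinates in random order, as in Haussler (1995) and Chervonenkis (1999). The other is chaining by information, as in Asadi, Abbe and Verdú (2018).

Let $Y=Y(\varepsilon)$ be a trace maximizing $\langle\varepsilon,Y\rangle$. Let $\sigma$ be an independent uniform permutation of the positions, and put

$$M_k=E[Y\mid\sigma,Y_{\sigma(1)},\dots,Y_{\sigma(k)}],\qquad L(k)=E_\sigma\log\Delta(x_{\sigma(1)},\dots,x_{\sigma(k)}).$$

Let $e_k$ be the Shannon entropy of $(Y_{\sigma(1)},\dots,Y_{\sigma(k)})$ given $\sigma$. Then $e_k\le L(k)$. The increments of $e_k$ are nonincreasing, by symmetry and because conditioning reduces entropy. So for $1\le k<l$,

$$\sum_iEh(M_{k,i})=(l-k)(e_{k+1}-e_k)\le lL(k)/k.$$

For $k=l$ the left side is zero. Since $4q(1-q)\le h(q)$, we obtain

$$E\|Y-M_k\|_2^2\le\frac{lL(k)}{4k},\qquad E\|Y-M_k\|_1\le\frac{lL(k)}{2k}.\tag{12}$$

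Suppose that, given $\sigma$, a random vector $V$ takes its values in a fixed set of $N_\sigma$ vectors. For a fixed vector $v$ and $\beta>0$ we have $E\exp(\beta\langle\varepsilon,v\rangle-\beta^2\|v\|_2^2/2)\le1$. Summing over the possible values and using Jensen's inequality gives

$$\beta E\langle\varepsilon,V\rangle-\tfrac12\beta^2E\|V\|_2^2\le E\ln N_\sigma.$$

Optimizing in $\beta$,

$$E\langle\varepsilon,V\rangle\le\bigl(2\,E\ln N_\sigma\cdot E\|V\|_2^2\bigr)^{1/2}.$$

For $V=M_{2k}-M_k$ we may take $E\ln N_\sigma\le L(2k)\ln2\le2L(k)\ln2$. Also $E\|V\|_2^2\le E\|Y-M_k\|_2^2$, because $(M_k)$ is a martingale. By (12),

$$E\langle\varepsilon,M_{2k}-M_k\rangle\le\sqrt{l/k}\;L(k).$$

For $V=M_1-M_0$ we have $N_\sigma\le2$ and $E\|V\|_2^2\le l/4$, so this term contributes at most $\sqrt l$. The vector $M_0$ is constant and contributes zero. The remainder $Y-M_m$ contributes at most $lL(m)/(2m)$, by the second bound in (12).

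Add these estimates and average over the sample. The expectation of $L(k)$ is $H(S,k)$. ∎

It remains to prove Assertion 3.

*Entropy and dimension.* Let $u$ be whichever of $\bar H$ and $\bar d$ corresponds to the hypothesis. By Lemma 1, $u(2t)/u(t)\to2$. Since $u(t)/t$ is monotone, $u(\lambda t)/u(t)\to\lambda$ for every $\lambda>0$. Also $u(t)/\sqrt t\to\infty$.

Choose $t_0$ so that $u(2s)\ge\sqrt2\,u(s)$ for $s\ge t_0$. Then $u(pt)\le\sqrt{2p}\,u(t)$ whenever $p\le1$ and $pt\ge t_0$. The range $pt<t_0$ contributes $O(1)$ to $Ju$ and $Iu$, because $u(s)\le s$. Dominated convergence now gives

$$Ju\sim u,\qquad Iu\sim u.\tag{13}$$

If $u=\bar d$, then (2) and (13) give $\bar H\sim\bar d$ at once.

If $u=\bar H$, they give $J(\bar H-\bar d)\le J\bar H-\bar H=o(\bar H)$, and the integrand is nonnegative. Evaluate this at $t=4s$. For $1/4\le p\le1/2$, Lemma 1 gives

$$\bar H(pt)-\bar d(pt)\ge4p\bigl(\tfrac12\bar H(2s)-\bar d(s)\bigr).$$

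It follows that $\tfrac12\bar H(2s)-\bar d(s)\le o(\bar H(s))$. So again $\bar H\sim\bar d$, and both functions satisfy (13).

*The Rademacher average.* Fix $0<\lambda<1$. In Lemma 6 take $m$ to be the power of two in $(\lambda l/2,\lambda l]$. Then $H(S,m)\sim(m/l)H(S,l)$.

The ratio of consecutive terms $2^{-j/2}H(S,2^j)$ tends to $\sqrt2$. So their sum over $j<r$ is at most $CH(S,m)/\sqrt m$, with $C$ independent of $\lambda$. Therefore

$$\limsup_{l\to\infty}\frac{R(S,l)}{H(S,l)}\le\frac12+C\sqrt\lambda.$$

Let $\lambda\to0$ and use the lower bound in Lemma 6. This proves (3).

*The sets $T_l$.* In (8), let $t\to\infty$ and then $\lambda\to0$. Together with (13), this gives $\ln Z(t)\sim\bar d(t)$. By Lemma 5,

$$\liminf_{t\to\infty}\frac{\tau(t,\delta)}{\bar d(t)}\ge1-\frac{1+\delta^{-1}\ln K}K.$$

The right side tends to 1 as $K\to\infty$. So we can choose $\delta_l\to0$ and sets $T_l$ with

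$$lP(T_l)\ge(1-o(1))H(S,l),\qquad\bar d(l,T_l)\ge(1-\delta_l)\,lP(T_l).$$

Lemma 1 replaces $\bar d(l,T_l)$ by $E\,D(X_l,T_l)$, with an error that is uniform in the set. Since

$$E\,D(X_l,T_l)\le\min\{lP(T_l),\,H(S,l)\},$$

we obtain (4).

*The converse.* If $f(2t)/f(t)$ does not tend to 2, then for $S'$ there are $\eta>0$ and arbitrarily large $t$ with $2\bar d(t/2)\ge(1+\eta)\bar d(t)$. For such $t$ and all $p\le1/2$, Lemma 1 gives

$$\bar d(pt)\ge2p\,\bar d(t/2)\ge(1+\eta)\,p\,\bar d(t).$$

Hence $J\bar d(t)\ge(1+\eta)\bar d(t)$. As $\bar H\sim J\bar d$, we get $\limsup H(S',l)/d(S',l)>1$. Sets satisfying (4) would force $d(S',l)\ge(1-o(1))H(S',l)$, so they do not exist. Assertion 3 is proved. ∎

Finally we recover the theorem of Chervonenkis. Suppose $c>0$ and fix $k$. Cut the terms of $X_l$ lying in $T_l$ into blocks of length $k$. A shattered subsequence omits at least one term from each unshattered block. By (4), the probability that $k$ independent points from $P(\cdot\mid T_l)$ are unshattered therefore tends to zero.

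Let $\psi$ be a weak limit in $L^2(P)$ of a subsequence of the functions $1_{T_l}$. Then $0\le\psi\le1$ and $\int\psi\,dP=c$. The tensor powers of these indicators also converge weakly. So for every $k$, the integral of $\psi(x_1)\cdots\psi(x_k)$ over the unshattered sequences is zero.

Thus almost every finite sample from $T=\{\psi>0\}$ is shattered, and $P(T)\ge c$. Since $H(S,l)\ge lP(T)$, we have $P(T)=c$.

## Literature

- Asadi, A., Abbe, E. and Verdú, S. (2018), "Chaining mutual information and tightening generalization bounds", Advances in Neural Information Processing Systems, Vol. 31.
- Blanchard, M., Edelman, E., Goel, S., Narayanan, S. and Yu, J. (2026), "Tight mistake–abstention tradeoffs for sequential prediction under adversarial injections", arXiv:2611.28579.
- Boucheron, S., Lugosi, G. and Massart, P. (2000), "A sharp concentration inequality with applications", Random Structures Algorithms, Vol. 16, pp. 277–292.
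- Campos, M. and Samotij, W. (2024), "Towards an optimal hypergraph container lemma", arXiv:2408.06617.
- Chervonenkis, A.Ya. (1999), "Some properties of infinite VC-dimension systems", Technical Report CLRC-TR-01-04, Royal Holloway, University of London.
- Davies, E., Jenssen, M., Perkins, W. and Roberts, B. (2017), "Independent sets, matchings, and occupancy fractions", J. London Math. Soc., Vol. 96, pp. 47–66.
- Goel, S., Hanneke, S., Moran, S. and Shetty, A. (2023), "Adversarial resilience in sequential prediction via abstention", arXiv:2306.13119.
- Haussler, D. (1995), "Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension", J. Combin. Theory Ser. A, Vol. 69, pp. 217–232.
- Last, G. and Penrose, M. (2017), *Lectures on the Poisson Process*, Cambridge University Press.
- Morris, P., Ortega, M. and Rué, J. (2026), "Counting subsets of integers free of arithmetic configurations", arXiv:2607.17746.
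- Pajor, A. (1985), *Sous-espaces $\ell_1^n$ des espaces de Banach*, Hermann, Paris.
- Sauer, N. (1972), "On the density of families of sets", J. Combin. Theory Ser. A, Vol. 13, pp. 145–147.
- Shelah, S. (1972), "A combinatorial problem; stability and order for models and theories in infinitary languages", Pacific J. Math., Vol. 41, pp. 247–261.
- Talagrand, M. (1987), "The Glivenko–Cantelli problem", Ann. Probab., Vol. 15, pp. 837–870.
- Talagrand, M. (1988), "Donsker classes of sets", Probab. Theory Related Fields, Vol. 78, pp. 169–191.
- Vapnik, V.N. and Chervonenkis, A.Ya. (1971), "On the uniform convergence of relative frequencies of events to their probabilities", Theory Probab. Appl., Vol. 16, pp. 264–280.
- Yang, T. (2026), "Hypergraph containers with deferred constraints", arXiv:2611.39808.
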